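# Cross-Validation on Replicated Data: A Corrected Bandwidth Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bandwidth $\widehat h$ that two-fold cross-validation selects for the Nadaraya–Watson estimator after a proportion $\rho$ of $n$ observations has been replicated $R$ times. The main theorem of Yu, Mukherjee, Banerjee and Ritov (2026) asserts that $\widehat h^d\asymp n^{-1}R^{-1/2}\rho^{-3/2}$. We show that this theorem is false as printed, and that repairing its normalization does not save it. We then give a short proof of a corrected theorem. In an explicit parameter range, $\widehat h^d\asymp(NM)^{-1/2}$, where $N$ is the number of replicated observations and $M$ is the size of the augmented sample. When $\rho R\ge1$, this order is $n^{-1}R^{-1/2}\rho^{-1}$. The proof rests on one counting lemma and one concentration lemma. We also correct the tuning rule, and show that for sufficiently smooth problems no tuning in the regime of the original analysis reaches the intended bandwidth.

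## 1 INTRODUCTION

Consider observations $y_i=f^\star(x_i)+\varepsilon_i$, $1\le i\le n$, with $x_i\in\Omega=[0,1]^d$. A plug-in estimator of a smooth functional of $f^\star$ usually needs a smaller bandwidth than prediction does. Yu, Mukherjee, Banerjee and Ritov (2026), henceforth YMBR, propose to obtain one by changing only the data. Their procedure `Rep` replicates part of the sample before cross-validation. Copies of one observation then fall in both folds, which rewards small bandwidths.

Their main result, Theorem 1, quantifies this effect for the Nadaraya–Watson estimator. It consists of a risk expansion, the order of the selected bandwidth, and a tuning rule. **We do not prove that statement, because all three parts are false.** We prove a replacement for each part, under conditions stated in Section 3.

The only earlier argument known to us is Appendix E of YMBR. We keep its division of the risk into overlapped and non-overlapped terms, and its use of the Hanson–Wright inequality. The simplification comes from working directly with the rows and columns of the smoothing matrix. This removes the sup-norm analysis of the estimator, the covariance calculations, and the remainders produced by approximating random denominators.

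**Main contributions:** **(1)** We determine the order of the cross-validation risk and of its minimizer over all of $(0,1]$, and derive a corrected tuning rule (Theorem 1). **(2)** We bound the bandwidths that replication can produce (Theorem 2). **(3)** We refute the printed theorem by an example inside its own asymptotic regime (Corollary 3).

**Organization.** Section 2 describes the procedure and the printed claim. Section 3 states our results, Section 4 gives the counterexample, and Section 5 lists what remains open. Related work and all remaining proofs are in the supplement.

## 2 BANDWIDTH SELECTION UNDER REPLICATION

### 2.1 The Procedure

Fix $0<\varrho<1$ and $c>0$, and put

$$\rho=n^{-\varrho},\qquad R=\lceil n^c\rceil,\qquad N=\lfloor\rho n\rfloor,\qquad M=NR+n-N.$$

Select a set $S$ of $N$ indices. The augmented sample contains $R$ copies of each selected observation and one copy of every other observation. Split its $M$ elements uniformly at random into two halves $\mathcal D_1,\mathcal D_2$. Our proofs also cover splitting by independent fair coins. The selection and the split are independent of the data. Define

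$$\widehat f_h(x;\mathcal D)=\frac{\sum_{(x',y')\in\mathcal D}K((x-x')/h)\,y'}{\sum_{(x',y')\in\mathcal D}K((x-x')/h)},$$

$$\mathcal L_{\mathsf{CV}}(h)=\frac1M\sum_{k=1}^2\sum_{(x,y)\in\mathcal D_k}\big(y-\widehat f_h(x;\mathcal D_{3-k})\big)^2 .$$

If a prediction is undefined because its denominator vanishes, we set $\mathcal L_{\mathsf{CV}}(h)=\infty$. Let $\widehat h$ be any minimizer over $(0,1]$.

### 2.2 The Printed Theorem

Let $\beta$ be the smoothness index, and let $\zeta\in[0,\beta]$ be the derivative order of the functional. Write $\alpha=(\beta+\zeta)/(\beta+\zeta+d)$ and

$$\mathcal L^\dagger(h)=\rho nR\,\frac{nh^d\,(2(1-\rho)+\rho R^2)}{(R+nh^d(1-\rho+\rho R))^2}+(1-\rho)n\Big[\sigma^2+h^{2\beta}+\frac1{\rho nh^d}\Big].$$

Theorem 1 of YMBR asserts that, with probability $1-o(1)$:

- **(P1)** $|\mathcal L_{\mathsf{CV}}-\mathcal L^\dagger-\sigma^2|\ll\mathcal L^\dagger$.
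- **(P2)** $\widehat h^d\asymp h^\dagger:=n^{-1}R^{-1/2}\rho^{-3/2}$.
- **(P3)** If $3\varrho-c=2\alpha$, then $\widehat h\asymp n^{-1/(\beta+\zeta+d)}$.

Their derivation takes place in the regime $\rho R\to\infty$, $\rho nh^d\to0$.

## 3 MAIN RESULTS

### 3.1 The Corrected Theorem

**Assumption 3.1 (subG).** The errors are i.i.d., centered, sub-Gaussian and independent of the design, with variance $\sigma^2>0$.

**Assumption 3.2 (kernel).** The kernel $K$ is Lipschitz, has integral one and vanishes outside the unit ball. Also $K\ge0$ and $K(0)>0$.

**Assumption 3.3 (density).** The $x_i$ are i.i.d., with a density on $\Omega$ bounded away from zero and infinity.

**Assumption 3.4 (smooth).** For some $\beta,L>0$, we have $|f^\star(x)-f^\star(x')|\le L\|x-x'\|^\beta$ on $\Omega$.

YMBR do not list kernel positivity or (smooth) in their statement, but use both in its proof (their Propositions 9 and 11, and step (II)). For $\beta>1$, (smooth) allows only constant functions. We therefore treat Sobolev functions separately in a remark below.

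We write "w.h.p." for "with probability $1-o(1)$". Constants, including those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or $h$. Set

$$\ell=\log^2n,\qquad \eta=(\log n)^{-1/2},\qquad h_0=(\ell/n)^{1/d},\qquad \theta=1-\varrho+\tfrac12\max(\varrho,c),$$

so that $\sqrt{NM}\asymp n^\theta$. Define

$$Q(h)=M\mathcal L_{\mathsf{CV}}(h)-\sum_{i\notin S}\varepsilon_i^2,\qquad \Phi(h)=h^{-d}+N\min(R,Mh^d).$$

The functions $Q$ and $\mathcal L_{\mathsf{CV}}$ have the same minimizers. A bar denotes expectation over the noise alone, as in $\overline Q=\mathbb E_\varepsilon Q$.

**Theorem 1.** *Suppose that Assumptions 3.1–3.4 hold.*

*(a) If $c<\theta$, then w.h.p., simultaneously for all $h\in[h_0,1]$,*

$$|Q(h)-\overline Q(h)|\lesssim\eta\,\overline Q(h),\qquad \Phi(h)\lesssim\overline Q(h)\lesssim\Phi(h)+nh^{2\beta}.$$

*(b) If $\varrho/2<c<\min(\theta,2\varrho)$ and $\theta\ge d/(2\beta+d)$, then w.h.p. a minimizer over $(0,1]$ exists and every minimizer satisfies*

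$$\widehat h^d\asymp(NM)^{-1/2}\asymp\begin{cases}n^{-1}R^{-1/2}\rho^{-1},&c\ge\varrho,\\ n^{-1}\rho^{-1/2},&c\le\varrho.\end{cases}$$

*(c) If $\min(\varrho,2\varrho-c)=2\alpha$ and $\varrho/2<c<1-\alpha$, then $\widehat h\asymp n^{-1/(\beta+\zeta+d)}$ w.h.p.*

The terms of $\Phi$ have simple meanings when $Mh^d\le R$. The ordinary prediction variance, summed over the unreplicated points, is of order $h^{-d}$. About $Nnh^d$ unreplicated points have a selected neighbor, and each incurs a constant extra loss. About $N^2h^d$ selected points have a selected neighbor, and each incurs a loss of order $R$. The last two costs add up to order $NMh^d$.

The conditions of (c) can be met exactly when $\beta+\zeta<d$. One may then take $\varrho=2\alpha$ and $\alpha<c<\min(2\alpha,1-\alpha)$.

**Remark (Sobolev functions).** Part (b) also holds for every $f^\star\in\mathcal W^{1,2}(\Omega)$, without (smooth), if the condition $\theta\ge d/(2\beta+d)$ is replaced by $\theta>d/(2+d)$. See Appendix C.4.

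### 3.2 A Ceiling on the Selected Bandwidth

The next result places no upper bound on $c$.

**Theorem 2.** *Suppose that Assumptions 3.1–3.4 hold, $2\beta\ge d$ and $c>\varrho/2$. Then w.h.p. every minimizer satisfies*

$$\widehat h^d\lesssim\ell^2(Nn)^{-1/2}=o(n^{-1/2}).$$

If $\beta+\zeta\ge d$, then $2\beta\ge d$, and the target bandwidth in (P3) has $h^d\ge n^{-1/2}$. Hence no pair $(\varrho,c)$ with $\rho R\to\infty$ reaches it. In that regime, the restriction $\beta+\zeta<d$ in Theorem 1(c) is necessary.

## 4 A COUNTEREXAMPLE

**Corollary 3.** *Let $d=\beta=1$ and $\zeta=0$. Take a uniform design, standard Gaussian noise, $K(u)=(1-|u|)_+$, any Lipschitz $f^\star$, and $(\varrho,c)=(5/9,2/3)$. Then (P1), (P2) and (P3) all fail. Moreover, (P1) still fails if $\mathcal L_{\mathsf{CV}}$ is replaced by $M\mathcal L_{\mathsf{CV}}$.*

*Proof.* Here $3\varrho-c=1=2\alpha$, so (P2) and (P3) both predict $\widehat h\asymp n^{-1/2}$. The example lies in the regime of YMBR, since $\rho R\asymp n^{1/9}$ and $\rho nh^\dagger\asymp n^{-1/18}$. But $\theta=7/9$, and Theorem 1(b) gives $\widehat h\asymp n^{-7/9}$ w.h.p.

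At $h=n^{-7/9}$, Theorem 1(a) gives $Q(h)\asymp n^{7/9}$. Thus $M\mathcal L_{\mathsf{CV}}(h)=(1+o_P(1))n$, whereas $\mathcal L^\dagger(h)\ge(1-\rho)/(\rho h)\asymp n^{4/3}$. This contradicts both versions of (P1). □

The error enters at equation (E.12) of YMBR. There the random denominator of the estimator is replaced by its mean, which gives a prediction variance of order $1/(\rho nh^d)$. This quantity diverges in their regime, although a convex combination of the errors has variance at most $\sigma^2$. The mean denominator is dominated by the rare windows that contain a selected point. A typical window contains none, and its variance is of order $1/(nh^d)$.

Step (IV) of their proof arrives at a different order, $n^{-1}R^{-2/3}\rho^{-4/3}$. In our example this is $n^{-19/27}$, so it is also incorrect.

## 5 CONCLUDING DISCUSSION

**Functional estimation:** The efficiency claim in Theorem 2 of YMBR assumes $\beta>3\zeta+d$ and uses the bandwidth promised by (P3). By our Theorem 2, replication with $\rho R\to\infty$ does not supply that bandwidth under the assumptions above. We make no claim about their random feature results.

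**Other parameters:** We have not determined the exact order of $\widehat h$ outside the range of Theorem 1(b). In particular, the case $c\le\varrho/2$ is left open.

**Signed kernels:** Higher-order kernels take negative values, so their denominators can nearly cancel. Our argument does not cover them.

# Supplementary Materials

Appendix A discusses related work. Appendix B proves the two auxiliary lemmas, and Appendices C and D prove Theorems 1 and 2.

## A Related Work

**Cross-validation with ties.** In density estimation, repeated observations have long been known to drive cross-validated bandwidths toward zero (Silverman, 1986; Żychaluk and Patil, 2008). The idea of using replication deliberately to undersmooth is taken from YMBR.

**Proof techniques.** Comparing a selection criterion for linear smoothers with its expectation over the noise is classical; see Li (1987). So is passing from a fine grid to a continuum of bandwidths; see Härdle and Marron (1985). For a single bandwidth, Lemma 5 is a variant of Theorem 2.1 of Rudelson and Vershynin (2013). The covering argument in Proposition 7 is the usual way to verify Stone's (1977) condition for kernel weights; see Györfi et al. (2002, Chapter 5). Combining the Efron–Stein inequality with a packing bound, as in Lemma 4, is standard in geometric probability.

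## B Auxiliary Results and Definitions

We use three standard inequalities.

- **Chernoff–Hoeffding** (Hoeffding, 1963). A binomial or hypergeometric variable with mean $\mu$ lies in $[2\mu/3,2\mu]$ except with probability at most $2e^{-\mu/C}$.
- **Efron–Stein** (Boucheron et al., 2013, Theorem 3.1). Let $F$ and $F_1,\dots,F_n$ be square-integrable functions of $n$ independent variables, where $F_i$ does not depend on the $i$th variable. Then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.
- **Hanson–Wright** (Rudelson and Vershynin, 2013, Theorem 1.1) **and its linear counterpart.** Under (subG), for a fixed matrix $P$, a fixed vector $w$ and $t>0$, each of the following fails with probability at most $2e^{-t}$:

$$|\varepsilon^\top P\varepsilon-\sigma^2\operatorname{tr}P|\le C(\sqrt t\,\|P\|_F+t\|P\|),\qquad|\langle w,\varepsilon\rangle|\le C\sqrt t\,\|w\|.\tag{B.1}$$

By the first inequality and a union bound, w.h.p. each fold contains at least $R/4$ copies of every selected observation and at least $n/4$ unreplicated observations. *We condition on $S$ and on such a split from now on.*

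By (kernel), there are constants $r,\kappa\in(0,1)$ with

$$\kappa\,\mathbf 1\{\|u\|\le r\}\le K(u)\le\kappa^{-1}\mathbf 1\{\|u\|\le1\}.$$

For $I\subseteq[n]$, let $Z_I(t)$ count the $i\in I$ such that $\|x_i-x_j\|\le t$ for some $j\in I\setminus\{i\}$. We abbreviate

$$s=nh^d,\qquad q=\min(R,s),\qquad Z=Z_S,\qquad z(t)=N\min(1,Nt^d).$$

Design points are always counted without their copies.

**Lemma 4 (Counts).** *There are constants $C,\gamma>0$ such that the following hold w.h.p.*

*(i) For all $i$ and all $h\in[h_0,1]$, at most $Cs$ design points lie within distance $h$ of $x_i$. At least $s/C$ unreplicated points of each fold lie within distance $rh$ of $x_i$.*

*(ii) $Z(t)+\ell\asymp z(t)+\ell$ for all $t\in(0,2]$.*

*(iii) Some unreplicated point has no other design point within distance $h_1:=(\gamma\log n/n)^{1/d}$.*

*Proof.* A ball of radius $t\le2$ centered in $\Omega$ has probability $\asymp t^d$.

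(i) Given $x_i$, the counts of other points are binomial with means $\asymp s$. Apply the Chernoff bound at each dyadic $h\in[h_0/2,1]$, where $s\gtrsim\ell$, and take a union bound over these $O(n\log n)$ events. Monotonicity of the counts covers the remaining $h$.

(ii) Deleting $i$ from $I$ changes $Z_I(t)$ only if $i$ is counted. The points that lose their only neighbor lie within $t$ of $x_i$ and are more than $t$ apart. By comparing volumes, there are at most $3^d$ of them. Efron–Stein therefore gives

$$\operatorname{Var}Z_I(t)\le(1+3^d)^2\,\mathbb EZ_I(t).\tag{B.2}$$

Since $1-(1-p)^{N-1}\asymp\min(1,Np)$, we have $\mathbb EZ(t)\asymp z(t)$. By Chebyshev's inequality, $|Z(t)-\mathbb EZ(t)|\le(\mathbb EZ(t)+\ell)/2$ except with probability $O(1/\ell)$. Take a union bound over the $O(\log n)$ dyadic $t\in[n^{-3},2]$ and use monotonicity. For smaller $t$, both sides of (ii) are then of order $\ell$.

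(iii) The number $n-Z_{[n]}(h_1)$ of isolated points has mean at least $n(1-Ch_1^d)^n\ge n^{1-2C\gamma}$. Its variance is $O(n)$ by (B.2). Choose $\gamma$ with $2C\gamma<\min(\varrho,1/2)$. Then w.h.p. more than $N$ points are isolated, and one of them is unreplicated. □

**Lemma 5 (Noise).** *Let $T_h$ be deterministic matrices with $n$ columns and at most $n$ rows, and let $w_h$ be deterministic vectors, indexed by a subinterval of $(0,1]$. Suppose that their entries are bounded by $n^k$ and are $n^k$-Lipschitz in $h$, for a fixed $k$. Put*

$$g_h=T_h\varepsilon+w_h,\qquad\mu_h=\mathbb E\|g_h\|^2=\sigma^2\|T_h\|_F^2+\|w_h\|^2.$$

*With probability $1-O(1/n)$, for all $h$,*

$$\big|\|g_h\|^2-\mu_h\big|\lesssim\eta\,(\mu_h+\ell\|T_h\|^2+\ell).$$

*If the rows are indexed by $V\subseteq[n]$ and the columns indexed by $V$ vanish, then $|\langle\varepsilon_V,g_h\rangle|$ obeys the same bound.*

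*Proof.* Fix $h$ and expand

$$\|g\|^2-\mu=\big(\varepsilon^\top T^\top T\varepsilon-\sigma^2\|T\|_F^2\big)+2\langle T^\top w,\varepsilon\rangle.$$

Both $\|T^\top T\|_F$ and $\|T^\top w\|$ are $O(\|T\|\sqrt\mu)$. In the last assertion of the lemma, $g$ is independent of $\varepsilon_V$. So (B.1) gives, with probability at least $1-6e^{-t}$,

$$\big|\|g\|^2-\mu\big|\lesssim\|T\|\sqrt{t\mu}+t\|T\|^2,\qquad|\langle\varepsilon_V,g\rangle|\lesssim\sqrt t\,\|g\|.$$

For $t\asymp\log n$ we have $\sqrt t\asymp\eta\sqrt\ell$, and both claims at this $h$ follow from $2ab\le a^2+b^2$.

The event $\max_i|\varepsilon_i|\le n$ has probability $1-O(1/n)$. On it, both sides of each claim are $n^{k'}$-Lipschitz in $h$ for a fixed $k'$. Take $t=(k'+1)\log n$ and a union bound over a grid of mesh $n^{-k'}$. The discretization error is $O(1)$, which the term $\eta\ell$ absorbs. □

## C Proof of Theorem 1

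We work on the event of Lemma 4 and apply Lemma 5 conditionally on the design. Designate one fold for validation and the other for training. Let $a_i$ and $b_i$ be the numbers of copies of observation $i$ in these two folds, respectively. Let $U$ be the set of unreplicated validation indices. For $i\in S\cup U$, put

$$K_{ij}=K\Big(\frac{x_i-x_j}h\Big),\qquad D_i=\sum_jb_jK_{ij},\qquad W_{ij}=\frac{b_jK_{ij}}{D_i}.$$

With $f_i=f^\star(x_i)$, define

$$A=\big(\sqrt{a_i}\,(\delta_{ij}-W_{ij})\big)_{i\in S,\,j\le n},\qquad B=(W_{ij})_{i\in U,\,j\le n},\qquad u=Af,\qquad v=Bf-f_U.$$

Then $Q$ is the sum of $H+G$ over the two choices of validation fold, where

$$H=\|A\varepsilon+u\|^2,\qquad G=\|B\varepsilon+v\|^2-2\langle\varepsilon_U,B\varepsilon+v\rangle.$$

The columns of $B$ indexed by $U$ vanish, so $\overline G=\sigma^2\|B\|_F^2+\|v\|^2$.

On any interval where $h\ge1/n$ and $D_i\ge\kappa$, the weights $W_{ij}$ are $n^{O(1)}$-Lipschitz in $h$. By Lemma 4(i), $D_i\gtrsim s\ge\ell$ on $[h_0,1]$, so Lemma 5 applies there to both $H$ and $G$.

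Each row of $W$ is a probability vector. Jensen's inequality gives $(\sum_jW_{ij}\xi_j)^2\le\sum_jW_{ij}\xi_j^2$. Hence the submatrix $W_I$ formed by any set $I$ of rows satisfies

$$\|W_I\|^2\le\max_j\sum_{i\in I}W_{ij}.\tag{C.1}$$

### C.1 Non-overlapped Term

**Proposition 6.** *W.h.p., for all $h\in[h_0,1]$,*

$$h^{-d}\lesssim\overline G\lesssim h^{-d}+Nq+nh^{2\beta},\qquad|G-\overline G|\lesssim\eta(\overline G+\ell q).$$

*If $s\le R$, then also $\overline G\gtrsim s\,(N-Z(2h))$.*

*Proof.* Every row and column of $B$ has $O(s)$ nonzero entries, and $W_{ij}\lesssim\min(1,b_j/s)$. Thus every column sum is $O(q)$. Now (C.1) and Lemma 5 give the deviation bound.

By Cauchy–Schwarz, each row has squared norm $\gtrsim1/s$. Hence $\|B\|_F^2\gtrsim n/s=h^{-d}$.

The columns outside $S$ have entries $O(1/s)$, so they contribute $O(n/s)$ to $\|B\|_F^2$. Each of the $N$ remaining columns contributes at most its sum, which is $O(q)$. Also $\|v\|^2\le L^2nh^{2\beta}$. This proves the upper bound.

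Finally, let $s\le R$, and let $j\in S$ be an index not counted by $Z(2h)$. There are $\gtrsim s$ indices $i\in U$ with $\|x_i-x_j\|\le rh$. For each of them, $x_j$ is the only selected point within $h$ of $x_i$. So $D_i\lesssim R+s\le2R$ and $W_{ij}\gtrsim1$. Summing $W_{ij}^2$ over these pairs proves the last claim. □

### C.2 Overlapped Term

**Proposition 7.** *W.h.p., for all $h\in[h_0,1]$,*

$$RZ(rh)+\frac{Nq^2}R\lesssim\overline H\lesssim RZ(h)+\frac{Nq^2}R,\qquad|H-\overline H|\lesssim\eta(\overline H+\ell R).$$

*Proof.* For $i\in S$, put $\lambda_i=1-W_{ii}=\sum_{j\ne i}W_{ij}$. The mean squared residual at $x_i$ is

$$\sigma^2\Big(\lambda_i^2+\sum_{j\ne i}W_{ij}^2\Big)+\Big(\sum_{j\ne i}W_{ij}(f_i-f_j)\Big)^2.$$

This lies between $\sigma^2\lambda_i^2$ and $(2\sigma^2+L^2)\lambda_i^2$. Since $a_i\asymp b_i\asymp R$,

$$\overline H\asymp R\sum_{i\in S}\lambda_i^2,\qquad\lambda_i\asymp\min(1,D_i'/R),\qquad\text{where }D_i'=\sum_{j\ne i}b_jK_{ij}.$$

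We always have $D_i'\gtrsim s$. If $i$ is counted by $Z(rh)$, then $D_i'\gtrsim R$. If $i$ is not counted by $Z(h)$, then $D_i'\lesssim s$. These three facts give the bounds on $\overline H$.

For the deviation bound, let $\nu_i\ge1$ be the number of selected points within $rh$ of $x_i$. Then $D_i\gtrsim R\nu_i$, so $W_{ij}\lesssim1/\nu_i$. Partition the ball of radius $h$ around $x_j$ into $O(1)$ cells of diameter at most $rh$. Over the selected points of any one cell, $\sum_i1/\nu_i\le1$. Thus $\sum_{i\in S}W_{ij}\lesssim1$ for every $j$. By (C.1), $\|A\|^2\le R(1+\|W_S\|)^2\lesssim R$, and Lemma 5 finishes the proof. □

### C.3 Combining the Two Terms

For every $h\in[h_0,1]$,

$$\overline G\gtrsim Nq\qquad\text{or}\qquad\overline H\gtrsim NR.\tag{C.2}$$

Indeed, if $s\le R$ and $Z(2h)\le N/2$, Proposition 6 gives the first alternative. If $s>R$, then $q=R$ and Proposition 7 gives the second. If $Z(2h)>N/2$, then $Z(rh)\gtrsim N$ by Lemma 4(ii), and Proposition 7 again gives the second.

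Since $M\asymp n+NR$, we have $\Phi\asymp h^{-d}+Nq+Rz(h)$. The two propositions, (C.2) and Lemma 4(ii) now show that w.h.p., throughout $[h_0,1]$,

$$\Phi\lesssim\overline Q+\ell R,\qquad\overline Q\lesssim\Phi+nh^{2\beta}+\ell R,\qquad|Q-\overline Q|\lesssim\eta(\overline Q+\ell R).\tag{C.3}$$

So far, $0<\varrho<1$ and $c>0$ have been arbitrary.

*Proof of (a).* We have $\Phi\ge\min(NR,\sqrt{NM})$. If $c<\theta$, it follows that $\ell R=o(\Phi)$ uniformly in $h$. Then (C.3) reduces to the assertion.

*Proof of (b).* Put $h_*^d=(NM)^{-1/2}$. The condition $c<2\varrho$ gives $\theta<1$, so $h_*\in[h_0,1]$. The condition $\theta\ge d/(2\beta+d)$ gives $nh_*^{2\beta}\lesssim n^\theta$. By (a), $Q(h_*)\lesssim n^\theta$, and every $h\in[h_0,1]$ with $Q(h)\le Q(h_*)$ satisfies

$$h^{-d}+\min(NR,NMh^d)\lesssim n^\theta.$$

The condition $c>\varrho/2$ gives $NR\gg n^\theta$. Hence $h^d\asymp n^{-\theta}$.

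Since $Q$ is continuous on $[h_0,1]$, it remains to exclude $h<h_0$. We show that w.h.p. $Q\gtrsim n/\ell\gg n^\theta$ there. For $h\le h_1$, Lemma 4(iii) gives $Q=\infty$.

For $h\in[h_1,h_0]$, let $V$ consist of the $i\in U$ that have a training point within $rh_1$. A given $i\in U$ lies outside $V$ with probability at most $(1-h_1^d/C)^{n/4}\le n^{-\delta}$, for some $\delta>0$. By Markov's inequality, w.h.p.

$$\sum_{i\in U\setminus V}(1+\varepsilon_i^2)\le n^{1-\delta/2}.$$

The rows in $V$ have $D_i\ge\kappa$ throughout $[h_1,h_0]$. By Lemma 4(i) at $h_0$, each row and column of $W_V$ has $O(\ell)$ nonzero entries. Therefore $\|W_V\|_F^2\gtrsim n/\ell$ and $\|W_V\|^2\lesssim\ell$. By Lemma 5, these rows contribute $\gtrsim n/\ell$ to $G$, uniformly in $h$. Whenever $Q$ is finite, every other row $i\in U$ contributes at least $-\varepsilon_i^2$, and $H\ge0$. Thus $Q\gtrsim n/\ell$.

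*Proof of (c).* We have $1-\theta=\frac12\min(\varrho,2\varrho-c)=\alpha>0$. Hence $c<2\varrho$ and $c<1-\alpha=\theta$. Also $\theta=d/(\beta+\zeta+d)\ge d/(2\beta+d)$, because $\zeta\le\beta$. Now apply (b). □

### C.4 Sobolev Regression Functions

Let $f^\star\in\mathcal W^{1,2}(\Omega)$. Then $\max_i|f_i|\le n$ w.h.p., so Lemma 5 still applies. None of the lower bounds used (smooth). To extend (b), it therefore suffices to show that $\|u\|^2+\|v\|^2=o_P(n^\theta)$ at $h=h_*$.

By Jensen's inequality,

$$\|u\|^2+\|v\|^2\le\sum_{i\in S\cup U}\sum_{j\ne i}a_iW_{ij}(f_i-f_j)^2.$$

The coefficient $a_iW_{ij}$ vanishes unless $\|x_i-x_j\|\le h$. It is $O(1/s)$, $O(1)$ or $O(R)$ according as zero, one or two of the indices lie in $S$.

On the convex set $\Omega$, integrating the gradient along segments gives

$$\int_{\Omega\cap(\Omega-\xi)}|f^\star(x+\xi)-f^\star(x)|^2\,dx\le\|\xi\|^2\|\nabla f^\star\|_{L^2}^2.$$

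So $\mathbb E\big[(f_i-f_j)^2\mathbf 1\{\|x_i-x_j\|\le h\}\big]\lesssim h^{d+2}$. Markov's inequality now yields

$$\|u\|^2+\|v\|^2=O_P\big(h^{d+2}(n^2/s+nN+RN^2)\big)=O_P\big(nh^2+NMh^{d+2}\big).$$

At $h=h_*$ this is $o_P(n^\theta)$ when $\theta>d/(2+d)$. □

## D Proof of Theorem 2

Put $h_2^d=\ell^2(Nn)^{-1/2}$ and $s_2=nh_2^d$. Then $h_2\in[h_0,1]$. The hypotheses $c>\varrho/2$ and $2\beta\ge d$ give

$$s_2\le Mh_2^d=o(R),\qquad h_2^{-d}+nh_2^{2\beta}\le2Ns_2.\tag{D.1}$$

We must show that $\widehat h\lesssim h_2$, so we may assume $\widehat h\ge h_2$.

**Case $\varrho\le2/3$.** Here $z(h_2)\gtrsim\ell^2$, so $\ell R=o(\Phi)$ uniformly on $[h_2,1]$. By (C.3) and (D.1),

$$N\min(R,M\widehat h^d)\lesssim Q(\widehat h)\le Q(h_2)\lesssim NMh_2^d.$$

Since $Mh_2^d=o(R)$, this gives $\widehat h\lesssim h_2$.

**Case $\varrho>2/3$.** Here $\mathbb EZ(h_2)\lesssim N^2h_2^d\to0$, so $Z(h_2)=0$ w.h.p. Proposition 7 gives $\overline H(h_2)\lesssim Ns_2^2/R=o(Ns_2)$. Markov's inequality for $H$ and Proposition 6 for $G$ then give $Q(h_2)\lesssim Ns_2$ w.h.p.

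On the other hand, $Q\gtrsim Nq$ throughout $[h_0,1]$. Under the first alternative of (C.2), the deviation bounds give $G\gtrsim Nq$, while $H\ge0$. Under the second, they give $H\gtrsim NR$ and $G\ge-\ell q$. Therefore

$$\min(R,n\widehat h^d)\lesssim s_2=o(R),$$

and again $\widehat h\lesssim h_2$. □
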